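# MCMC on Typical Polynomial Level Sets Without Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing bounds for MCMC on manifolds usually depend on curvature, which is hard to read from a system of equations and can be arbitrarily large. We show that for polynomial equations the degree can take its place. Let $X\in\mathbb R^n$ have a log-density with 1-Lipschitz gradient, and let $c$ be a generically full-rank polynomial map of degree $D$, in any codimension. We study the Constrained Metropolis sampler for the law of $X$ given $c(X)=y$, with a reversibility check and exact solves along the local solution branch. For all $y$ outside a set of probability $\varepsilon$, its total variation error, averaged over starting points drawn from the target, falls below $\varepsilon$ after polynomially many steps. The polynomial involves only $n$, $D$, $1/\varepsilon$, the inverse Cheeger constant of the target, and the logarithm of a bound on $\mathbb E|X|$. With no isoperimetric assumption, the sampler matches exact constrained Hamiltonian dynamics, in the same sense, at polynomial cost. The proof shows that typical level sets run almost tangent to the region where the constraints degenerate. Examples show that the result fails for individual level sets and for rational constraints.

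## 1 Introduction

Markov chain Monte Carlo (MCMC) on a manifold $\{q\mid c(q)=y\}$ is the standard way to condition on an exact observation. It is used in conditional tests [8], in likelihood-free inference [10] and in molecular simulation [14]. Brubaker, Salzmann and Urtasun [5] proposed a general-purpose family of such samplers, including Constrained Hamiltonian Monte Carlo (CHMC), Constrained Langevin and Constrained Metropolis. Their aim was to replace samplers built by hand for one manifold at a time.

Whether a general-purpose sampler can do this efficiently is a quantitative question. The convergence theorem of [5] has no rate, and it assumes that the constraint solver behaves well on balls of one fixed radius. Later mixing bounds assume that the curvature is bounded, or that the target is nearly Gaussian in one smooth chart [7, 11, 18, 20]. The form of the equations guarantees neither. For instance, every level set of the quadratic $q_1^2-\delta^2q_2$ has a point of curvature $2/\delta^2$.

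All the manifolds in the experiments of [5] are, however, cut out by polynomials. In this paper we prove that this suffices, provided the level set is typical and the target is the conditional law of a smooth density. On such level sets, Constrained Metropolis with an inverse-polynomial step size is at most polynomially slower than *any* sampler that moves mass along the manifold at bounded speed. Exact CHMC is such a sampler, and so is the block Gibbs sampler for multilinear constraints under a strongly log-concave prior. In particular, a Cheeger inequality alone implies mixing in polynomially many steps. The cost is polynomial in the dimension, the codimension and the degree simultaneously, and it does not involve the coefficients of $c$. The guarantee holds from most single starting points. Like most analyses in this area, it counts steps with exact solves.

We first describe the targets and the samplers used for comparison. We then state the algorithm and our theorems, give two counterexamples, and close with related work and open questions. The main proofs are in the appendix.

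## 2 Level Sets and Exact Dynamics

Let $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, have polynomial components of degree at most $D$, and put $d=n-m$. Let $C=\partial c/\partial q$ and $G=\det(CC^T)$. We assume that $G\not\equiv0$. Where $G>0$, let $P(q)$ be the orthogonal projector onto $\ker C(q)$.

Let $X$ have law $\mu=e^{-U}dq$, where $U\in\mathcal C^2$, $\|\nabla^2U\|\le1$ and $\mathbb E|X|\le R$ for some $R\ge3$. The constant 1 only fixes the unit of length, and $U$ need not be convex. These assumptions hold throughout. We write $a\lesssim b$ if $a\le(nD)^Ab$ for an absolute constant $A$.

Put $Y=c(X)$. By Sard's theorem and the coarea formula, for almost every value $y$ of $Y$ the set $\mathcal M_y=c^{-1}(y)$ is a smooth closed submanifold, and the law of $X$ given $Y=y$ is

$$\pi_y\propto e^{-V}\sigma,\qquad V=U+\tfrac12\log G. \tag{1}$$

Here $\sigma$ is surface measure. We drop the subscript when $y$ is fixed. The error of a Markov kernel $H$ on $\mathcal M$ is

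$$\operatorname{err}(H)=\int\|H(q,\cdot)-\pi\|_{TV}\,\pi(dq). \tag{2}$$

If $\operatorname{err}(H)\le\varepsilon$, then $H(q,\cdot)$ is within $\sqrt\varepsilon$ of $\pi$ for all $q$ outside a set of mass $\sqrt\varepsilon$. From an initial density bounded by $B$ relative to $\pi$, the error is at most $B\varepsilon$. In a conditional test the chain starts at the observed point $X$, and (2) is exactly its mean error.

Write $|\nabla f|$ for the local Lipschitz constant of a function on $\mathcal M$. A kernel $H$ that preserves $\pi$ has *length* at most $\tau$ if

$$\iint|f(q)-f(q')|\,\pi(dq)H(q,dq')\le\tau\int|\nabla f|\,d\pi \tag{3}$$

for all bounded locally Lipschitz $f$. Length is subadditive under composition. We use three examples.

**Perfect sampling:** The Cheeger constant $\psi_y$ is the largest $\psi$ such that $\psi\int|f-\operatorname{median}f|\,d\pi\le\int|\nabla f|\,d\pi$ for all such $f$. The kernel $H(q,\cdot)=\pi$ has error zero and length at most $2/\psi_y$.

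**Exact CHMC:** Draw $p\sim\mathcal N(0,P(q))$ and follow the constrained flow of $V(q)+|p|^2/2$ for time $s$. By Liouville's theorem, the expected distance travelled from stationarity before time $s$ or explosion is at most $s\sqrt d$. Energy is conserved and $\mathcal M$ is closed, so almost surely there is no explosion. At each time the mean speed given the position is at most $\sqrt d$. Integrating along the path shows that the length is at most $s\sqrt d$. The same bound holds for a sequence of trajectories of total duration $s$.

**Block Gibbs:** Suppose that $\nabla^2U\succeq\kappa I$ with $\kappa>0$, and that $c$ is affine in each of several blocks of coordinates when the others are fixed. This holds for noiseless matrix factorization with Gaussian priors (compare [19]). For almost every $y$, a block update samples the restriction of $\mu$ to an affine subspace contained in $\mathcal M_y$. That restriction is $\kappa$-strongly log-concave, so its Cheeger constant is at least $\frac23\sqrt\kappa$ [1]. Each update therefore has length at most $3/\sqrt\kappa$.

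## 3 Constrained Metropolis and Langevin

Algorithm 1 is the one-step method of [5], with the reversibility check of [22, 14]. The guidance potential $\hat U$ is $0$ for Constrained Metropolis and $V$ for Constrained Langevin. We denote either kernel by $T_h$. The map $\operatorname{Sol}(q,u)$ is the constraint solver. It is measurable, and it either fails or returns a point of $\mathcal M\cap(q+u+\operatorname{range}C(q)^T)$.

**Algorithm 1** One step of $T_h$ from $q$

1. Draw $p\sim\mathcal N(0,P(q))$ and set $u=hp-\frac{h^2}2P(q)\nabla\hat U(q)$.
2. Set $q'=\operatorname{Sol}(q,u)$. If the solver fails, return $q$.
3. Set $u'=P(q')(q-q')$. Unless $\operatorname{Sol}(q',u')=q$, return $q$.
4. Set $p'=-u'/h-\frac h2P(q')\nabla\hat U(q')$.
5. Return $q'$ with probability $\min(1,e^{V(q)+|p|^2/2-V(q')-|p'|^2/2})$, and otherwise $q$.

Put $p(q,q')=P(q)\big((q'-q)/h+\frac h2\nabla\hat U(q)\big)$. By the area formula, accepted moves have $\sigma$-density

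$$t(q,q')=\mathbf 1_S(q,q')\,J(q,q')\,h^{-d}\min\Big(\mathcal N(p(q,q')),\ e^{V(q)-V(q')}\mathcal N(p(q',q))\Big). \tag{4}$$

Here $\mathcal N$ is the standard normal density in $d$ dimensions, and $S$ is the set of pairs for which both solves give the required point. The factor $J\le1$ is the absolute determinant of the orthogonal projection between the two tangent spaces. Both $S$ and $J$ are symmetric, so $T_h$ is reversible with respect to $\pi$. Note also that $t\le h^{-d}$.

### 3.1 Numerical Simulation

The constraint equations may have many solutions, so we must say which one is selected. Near $q$, the projection $q'\mapsto P(q)(q'-q)$ from $\mathcal M$ to its tangent space has an analytic inverse $\chi_q$. We make one assumption on the solver.

**(S)** *If the Taylor series of $\zeta\mapsto\chi_q(\zeta u)$ at $0$ has radius of convergence at least 2, then $\operatorname{Sol}(q,u)$ is its sum at $\zeta=1$.*

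The *branch-following* solver satisfies (S). It continues $\chi_q(\zeta u)$ analytically along $0\le\zeta\le1$, and fails if this is impossible.

Each Taylor coefficient is obtained from the previous ones by solving a linear system with matrix $C(q)C(q)^T$. Our proofs use (S) only where the $j$th coefficient has norm at most $2^{1-j}$, which follows from Lemma 2 and Cauchy's estimate. In that range, $j$ terms give about $j$ bits of accuracy, whatever the coefficients of $c$. We do not analyse truncation or rounding errors, and we do not claim that Newton's method satisfies (S).

### 3.2 Convergence

Let $\rho(q)$ be the minimum of 1 and the distance from $q$ to the *complex* zero set of $G$. We will see that the level set through $q$ has curvature $\lesssim1/\rho(q)$, and that Algorithm 1 moves freely wherever $h$ is small relative to $\rho$ and $1/|\nabla U|$. Moreover $\mu(\rho\le h)\lesssim h$.

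It is tempting to discard the remaining points, as in the $s$-conductance method [17]. This does not work. A Cheeger inequality only guarantees a flow of order $h$ across a cut, and the discarded set can also have mass of order $h$, as it does for $q_1^2-\delta^2q_2$ with small $\delta$. A thin wall of bad points could therefore block all the flow, however small $h$ is. Our first theorem rules this out on typical level sets.

**Theorem 1** (Barrier). *For every $h>0$ there is a locally Lipschitz $g:\mathbb R^n\to[0,1]$, equal to 1 wherever $\rho\le h$ or $|\nabla U|\ge1/h$, such that*

$$\int\big(g+|P\nabla g|\big)\,d\mu\lesssim h^{1/37}. \tag{5}$$

**Proof:** In appendix. □

The projector is essential in (5). In the example above, $\int|\nabla g|\,d\mu$ is bounded below for every $g$ of small mean that equals 1 on the wall.

The proof covers most of the bad set by thin flat slabs. It then uses the fact that the polynomial form $\omega=dc_1\wedge\dots\wedge dc_m$ is closed. The flux of $\omega$ through a slab is thus nearly constant across its thickness. The flux is small in the middle, where $|\omega|=\sqrt G$ nearly vanishes, so it is small everywhere. Where $G$ is large, the level sets must then be almost parallel to the slab, and that is where we let $g$ drop from 1 to 0.

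Theorem 1 also says something about exact dynamics. Run exact CHMC from $X$ for time $s$. To reach $\{\rho\le h\}$, the initial value of $g$ plus its variation along the path must be at least 1. Hence, outside an event of probability $\lesssim(1+s)h^{1/37}$, the entire trajectory sees curvature $\lesssim1/h$.

**Theorem 2** (Comparison). *Assume (S), and let $0<h\le1/2$. There is a function $\varepsilon_h(y)\ge0$ with $\mathbb E\,\varepsilon_h(Y)\lesssim h^{1/37}$ such that the following holds for almost every $y$. Let $K$ be a kernel that preserves $\pi_y$ and satisfies $K\ge\alpha T_h$, where $0<\alpha\le1$. Let $H$ be any kernel of length at most $\tau$. Then*

$$\operatorname{err}(K^k)\le\operatorname{err}(H)+(1+\tau)\,\varepsilon_h(y)\qquad\text{for all }k\ge2\alpha^{-2}h^{-3}\log(R/\alpha). \tag{6}$$

**Proof:** In appendix. □

The proof follows the density of the chain started at a point. Its entropy cannot keep dropping, so at some time the density is nearly constant over single steps. Outside the barrier, this makes it close to a function with small gradient, and Theorem 1 lets us cut the barrier out at small cost. By (3), such a function is nearly invariant under $H$.

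**Theorem 3** (Convergence). *Assume (S). There is an absolute constant $A$ with the following property. Let $0<\varepsilon<1$, $\tau\ge1$, $0<h\le(\varepsilon/(nD\tau))^A$ and $k\ge2h^{-3}\log R$. For all $y$ in a set that contains $Y$ with probability at least $1-\varepsilon$:*

- *(a) If $\psi_y\ge1/\tau$, then $\operatorname{err}(T_h^k)\le\varepsilon$.*
- *(b) If $H$ is exact CHMC with total integration time at most $\tau$, then $\operatorname{err}(T_h^k)\le\operatorname{err}(H)+\varepsilon$.*
- *(c) In the block Gibbs setting of Section 2, the bound in (b) also holds when $H$ consists of at most $\tau\sqrt\kappa$ block updates.*

**Proof:** In each case Section 2 provides a kernel of length at most $3\tau\sqrt n$. By Markov's inequality, $\varepsilon_h(Y)>\varepsilon/(4\tau\sqrt n)$ has probability $\lesssim\tau h^{1/37}/\varepsilon$. This is at most $\varepsilon$ if $A$ is large. Apply Theorem 2 with $K=T_h$. □

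### 3.3 Variations

The freedom in the choice of $K$ extends Theorem 3, with a larger polynomial, to other members of the family.

**Random trajectory lengths:** Consider CHMC with a random number $L$ of RATTLE steps and reversibility checks. It dominates $\alpha T_h$ with $\alpha=\Pr(L=1)$. It is therefore covered whenever $\Pr(L=1)$ is inverse-polynomial.

**Random step sizes:** At each iteration, use $h=2^{-j}$ with probability $1/(j(j+1))$, $j\ge1$. Theorem 2 applies to this chain for every $j$. A single sampler with no tuning parameters thus attains the conclusions of Theorem 3, in polynomially many steps, for every $c$, $\varepsilon$ and $\tau$.

## 4 Two Counterexamples

Neither the restriction to typical level sets nor the restriction to polynomials can be dropped. In both examples $\mu$ is standard Gaussian on $\mathbb R^2$, $0<\delta\le1$, the solver is branch-following, and $h$ is arbitrary. We use the fact that this solver cannot pass a point whose tangent is orthogonal to the initial tangent.

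### 4.1 An Exceptional Level Set

Take $c=q_1^2-\delta^2q_2$ and $y=0$. In the parametrization $q=(\delta v,v^2)$, the target is proportional to $e^{-(\delta^2v^2+v^4)/2}dv$, and the arc length element is at most $(1+2|v|)dv$. The mass beyond $|v|$ is $O(1/(1+|v|^3))$ times the density at $v$. On a line, the Cheeger constant is the infimum of the density divided by the smaller tail [3]. So $\psi_0$ is bounded below uniformly in $\delta$.

The tangent at $v$ is $(\delta,2v)$, so a move from $v$ to $v'$ requires $\delta^2+4vv'>0$. If the move changes the sign of $v$, one endpoint lies in $\{|v|<\delta/2\}$, which has mass $O(\delta)$. Hence $\operatorname{err}(T_h^k)\ge\frac12-O(k\delta)$.

### 4.2 A Rational Constraint

Take $c=q_2-F(q_1)$, where $F(v)=v-3\delta^2v/(v^2+\delta^2)$. Then $|F'|\le2$, $F'(0)=-2$, and $F'(v)\ge1$ for $|v|\ge\delta$. The event $|Y|\le1$ has probability bounded below. For such $y$, the law of $q_1$ under $\pi_y$ is within constant factors of $\mathcal N(-y/2,1/2)$, and the parametrization by $q_1$ is uniformly bi-Lipschitz. So $\psi_y$ is bounded below.

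A move that crosses $q_1=0$ from $v$ requires $1-2F'(v)>0$, and hence $|v|<\delta$. Each side has mass bounded below, so $\operatorname{err}(T_h^k)\ge\Omega(1)-O(k\delta)$. Theorem 3(a) thus fails for a ratio of polynomials of degree at most three, on a constant fraction of the level sets.

## 5 Discussion

We have shown that on typical level sets of a polynomial map, the simplest samplers of [5] are within a polynomial factor of every sampler of bounded length. We know of no earlier mixing bound for these samplers that is uniform over all polynomial maps of a given degree.

The closest result is Jiang's [11], which bounds the warm-start mixing time of geodesic walk Metropolis under a Cheeger inequality. It assumes exact geodesics and global bounds on the curvature tensor, its derivative and the Hessian of the potential. Curvature bounds are also assumed in [7, 18], while [20] treats nearly Gaussian posteriors. For full-dimensional nonconvex bodies, Vempala and Wibisono [21] combine a Poincaré inequality with a volume growth condition. Where these results apply, their rates are far better than ours. Polynomial structure has been used for sampling through random linear sections [4] and multiple projections [15], without bounds of the present kind.

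Several ingredients are borrowed. That a polynomial is nearly constant, in relative terms, around a typical point is familiar from Kane's work [12], and we use the Carbery–Wright inequality [6] to express it. Quantitative Sard theorems [16] and small-ball estimates [13] for polynomial maps control sets of values, whereas (5) controls flux along the level sets. Excluding singular trajectories by a flux bound is classical in mechanics [9]. The entropy argument is adapted from random walk theory, in particular from [2].

Our exponents are much too large to guide tuning, and the dependence on $1/\varepsilon$ is polynomial rather than logarithmic. We do not show how to find a typical starting point when only $y$ is given, and we do not cover CHMC with a fixed $L>1$. It also remains open whether a Poincaré inequality can replace the Cheeger inequality.

## A Appendix

### A.1 Polynomials and Local Moves

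Put $N=2mD$, which bounds the degrees of $G$ and $\omega$. Let $f$ be a polynomial of degree at most $N$, possibly vector-valued, and let $I$ be an interval or cube of side $s$. The Markov brothers' inequality states that

$$\sup_I\|\partial_if\|\le2N^2s^{-1}\sup_I\|f\|.$$

Iterating it in Taylor's formula gives, for $x\in I$ and complex $w$,

$$\|f(x+w)-f(x)\|\le\big(e^{2N^2\|w\|_1/s}-1\big)\sup_I\|f\|. \tag{7}$$

It also shows that, for $f\ge0$ on an interval,

$$\sup_If\le8N^2s^{-1}\int_If. \tag{8}$$

For a nonzero real polynomial $F$, let $\rho_F(x)$ be the distance from $x$ to its complex zero set. This function is 1-Lipschitz, or identically infinite.

Call a probability measure $\nu$ *$B$-spread* if $\nu(E)\le B\ell$ whenever almost every line in some fixed direction meets $E$ in a set of length at most $\ell$. A density with $n$-Lipschitz logarithm is $n$-spread, since its maximum on a line is at most $n$ times its integral over that line. In dimension at most $n$, the uniform measure on a cube of side $r$ is $(\sqrt n/r)$-spread.

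**Lemma 1.** *Let $F$ be a nonzero real polynomial of degree $N'\lesssim1$ in at most $n$ variables.*

- *(a) If $F(x)\ne0$, then $|F(x+w)/F(x)-1|\le(1+|w|/\rho_F(x))^{N'}-1$ for all complex $w$.*
- *(b) Let $\rho_F(x)<\infty$, let $0<\eta<1$, and let $e$ be a uniform real unit vector. With probability at least $1-\eta$, the polynomial $\zeta\mapsto F(x+\zeta e)$ has a complex zero of modulus $\lesssim\rho_F(x)/\eta$.*
- *(c) If $\nu$ is $B$-spread, then $\nu(\rho_F<s)\lesssim Bs$.*

*Proof.* (a) Write $F(x+\zeta w)/F(x)=\prod_i(1-\zeta/\zeta_i)$ and use $|\zeta_i|\ge\rho_F(x)/|w|$.

(b) We may assume that $F(x)\ne0$. Expand $F(x+w)/F(x)=1+\sum_jF_j(w)$ into homogeneous parts. At a nearest zero $w$, some $j$ satisfies $|F_j(w)|\ge2^{-j}$. The symmetric coefficient tensor of $F_j$ therefore has Euclidean norm at least $(2\rho_F(x))^{-j}$.

Let $\xi$ be standard Gaussian. The degree-$j$ Hermite component of $F_j(\xi)$ has $L^2$ norm $\sqrt{j!}$ times that tensor norm, so $\|F_j(\xi)\|_2\ge(2\rho_F(x))^{-j}$. The Carbery–Wright inequality [6] states that, for an absolute constant $A_0$ and all $\lambda>0$,

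$$\Pr\big(|F_j(\xi)|\le\lambda^j\|F_j(\xi)\|_2\big)\le A_0j\lambda.$$

If $F(x+\zeta\xi)$ has no zero with $|\zeta|<a$, then $|F_j(\xi)|\le(N'/a)^j$. This event therefore has probability $\lesssim\rho_F(x)/a$. The claim follows because $|\xi|\le2\sqrt n$ with probability at least $3/4$, independently of $e=\xi/|\xi|$.

(c) For fixed $e$, the points $x$ at which $F(x+\zeta e)$ has a zero of modulus $\lesssim s$ occupy length $\lesssim s$ on almost every line parallel to $e$. Apply (b) with $\eta=1/2$ and Fubini's theorem. □

**Lemma 2.** *There is $\Lambda_0\lesssim1$ such that the following holds when $G(q)>0$ and $r=\rho(q)/\Lambda_0$. The map $\chi_q$ extends holomorphically to complex tangent vectors with $|u|<r$, and there $\|D\chi_q-I\|\le1/n$. Every point of the level set at geodesic distance less than $r$ from $q$ equals $\chi_q(u)$ for such a real $u$. Moreover $\|\nabla P(q)\|+|\nabla\log G(q)|\lesssim1/\rho(q)$.*

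*Proof.* The matrix $GP=GI-C^T\operatorname{adj}(CC^T)C$ is a polynomial of degree at most $N$, and $\|GP\|\le G$ on $\mathbb R^n$. By Lemma 1(a), $G\le2G(q)$ on a real cube about $q$ of side $\gtrsim\rho(q)$. Apply (7) to $GP$, and Lemma 1(a) to $G$. For large $\Lambda_0$ we obtain

$$\|P(q+w)-P(q)\|\lesssim|w|/\rho(q)\qquad\text{for complex }|w|\le2r.$$

This and Lemma 1(a) give the derivative bounds. Enlarge $\Lambda_0$ so that the left side is at most $1/(10n)$.

Let $\mathcal T$ be the complexified tangent space at $q$. On the ball $|x-q|\le2r$, define the holomorphic map

$$\mathsf A(x)=P(x)\big(P(q)P(x)|_{\mathcal T}\big)^{-1}:\mathcal T\to\ker C(x).$$

It is bijective, $P(q)\mathsf A=I$, and $\|\mathsf A-I\|\le1/n$. For $|u|<r$, the solution of $\dot x=\mathsf A(x)u$, $x(0)=q$, stays in the ball until time 1 and depends holomorphically on $u$. Its endpoint satisfies $c(x(1))=c(q)$ and $P(q)(x(1)-q)=u$, so it extends $\chi_q$. Differentiating these two identities gives $D\chi_q=\mathsf A(\chi_q)$.

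The real graph of $\chi_q$ is open in the level set, and it is compact over each smaller closed ball. A path from $q$ of length less than $r$ projects into such a ball, so it cannot leave the graph. □

Put $a=h\sqrt d$. Let $\mathcal B(q)$ be the closed geodesic ball of radius $a$ in $\mathcal M$, and let $\nu_q$ be normalized surface measure on it. Write $\operatorname{dist}_{\mathcal M}$ for geodesic distance.

**Lemma 3.** *There is $\Lambda\lesssim1$ such that, if $\rho(q)\ge\Lambda h$ and $|\nabla U(q)|\le1/(\Lambda h)$, then*

$$\nu_q(dq')\lesssim t(q,q')\,\sigma(dq')\qquad\text{and}\qquad\int\big(a-\operatorname{dist}_{\mathcal M}(q,q')\big)\,\nu_q(dq')\gtrsim a.$$

*Proof.* Note that $h\le1/\Lambda$. For large $\Lambda$, every point within Euclidean distance $a$ of $q$ satisfies $\rho/\Lambda_0>2a$ and $|\nabla V|\le1/(nh)$.

Let $q'\in\mathcal B(q)$. By Lemma 2 at both points and (S), we have $(q,q')\in S$. Also $J\ge(1+1/n)^{-d}\ge1/e$ and $|V(q)-V(q')|\le1$. Both momenta in (4) have squared norm at most $d+2$. Hence $t(q,q')$ is at least an absolute constant times $h^{-d}\mathcal N(p)$ evaluated at $|p|^2=d$. By Stirling's formula, this is $\gtrsim1/v_a$, where $v_a$ is the volume of a Euclidean $d$-ball of radius $a$.

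By Lemma 2, the geodesic balls of radii $a$ and $(1-1/n)a$ both have volume within absolute constant factors of $v_a$. Both claims follow. □

### A.2 Proof of Theorem 1

Let $\varphi$ equal 1 on $[0,1]$, equal 0 on $[2,\infty]$, and be linear in between.

*Step 0: Reductions.* The Hessian bound gives

$$\mu(x+w)\ge\mu(x)\,e^{-w\cdot\nabla U(x)-|w|^2/2}.$$

Integrating in $x$ shows that $\mathbb E\,e^{-w\cdot\nabla U(X)}\le e^{|w|^2/2}$, so $\mathbb E|\nabla U(X)|\lesssim1$. The function $1-\varphi(2h|\nabla U|)$ is $2h$-Lipschitz, has mean $\lesssim h$, and equals 1 where $|\nabla U|\ge1/h$. By taking a maximum with it, we need only treat $\{\rho\le h\}$.

The same inequality gives $\mu(x+w)+\mu(x-w)\ge2e^{-|w|^2/2}\mu(x)$. Let $\bar\mu$ be the convolution of $\mu$ with the density proportional to $e^{-n|w|}$, under which $\mathbb E|w|=1$. Then $\mu\le2e^2\bar\mu$, and $\log\bar\mu$ is $n$-Lipschitz. It suffices to prove (5) for $\bar\mu$.

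Set

$$\eta=h^{1/37},\qquad r=\eta^{20},\qquad s=\eta^{29},\qquad\ell=\eta^{36}.$$

We may assume that $\eta$ is smaller than any fixed power of $1/(nD)$, since otherwise $g\equiv1$ works. Let $\Omega=\{\rho<2h\}$. By Lemma 1(c), $\bar\mu(\Omega)\lesssim h$. Call a set *negligible* if its $\bar\mu$-measure is $\lesssim\eta h=\eta^2\ell$. We will find a locally Lipschitz $g_1$ with values in $[0,1]$ such that

$$\int(g_1+|P\nabla g_1|)\,d\bar\mu\lesssim\eta,\qquad\int_\Omega(1-g_1)\,d\bar\mu\lesssim\eta h. \tag{9}$$

Then $g=g_1+(1-g_1)\varphi(\rho/h)$ proves the theorem. Indeed $g\le g_1+\mathbf 1_\Omega$, and $|P\nabla g|\le|P\nabla g_1|+h^{-1}(1-g_1)\mathbf 1_\Omega$ almost everywhere.

*Step 1: A vertical direction.* By Lemma 1(b) and Fubini's theorem, there is a direction $e$ such that, for all $x\in\Omega$ outside a negligible set, $G(x+\zeta e)$ has a complex zero of modulus $\lesssim\ell$. Use orthonormal coordinates $x=(z,t)$ with $t$ along $e$. Discard also the null set of vertical lines on which $G$ vanishes identically, and call the remaining set $\Omega_1$. If $\Omega_1$ is null, take $g_1=0$.

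Let $\bar\mu_0$ be the $z$-marginal of $\bar\mu$. Its logarithm is $n$-Lipschitz, and $\bar\mu(z,t)\le n\bar\mu_0(z)$. Each vertical line meets $\Omega_1$ in length $\lesssim\ell$. Therefore

$$\bar\mu(\Omega_1\cap\{z\in Z\})\lesssim\ell\,\bar\mu_0(Z)\quad\text{for every measurable }Z. \tag{10}$$

Every $(z,t)\in\Omega_1$ lies within vertical distance $\lesssim\ell$ of a real zero of $\partial_tG$. This is clear if $G(z,t)=0$, because $G\ge0$. Otherwise apply (7) to the nearby complex zero, on the intervals $[t,t+\ell']$ and $[t-\ell',t]$, where $\ell'\lesssim\ell$ is sufficiently large. On each interval the maximum of $G(z,\cdot)$ is at least $2G(z,t)$, so there is a local minimum between the two maxima.

*Step 2: Flat slabs.* Let $W$ be the product of the distinct irreducible factors of $\partial_tG$ that depend on $t$. For almost every $z$, the zeros of $W(z,\cdot)$ are simple and coincide with those of $\partial_tG(z,\cdot)$. A simple real zero extends locally to a smooth function $\theta(z)$, with $\partial_i\theta=-\partial_iW/\partial_tW$.

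Call the zero *steep* if $|\partial_i\theta|>\eta^{-2}$ for some $i$. Apply the area formula to the projection of $\{W=0\}$ along the $z_i$-axis. A line parallel to that axis meets this set transversally at most $N$ times, and the maximum of $\bar\mu$ on the line is at most $n$ times its integral there. Thus

$$\int\sum_\theta\bar\mu(z,\theta(z))\,|\partial_i\theta(z)|\,dz\le Nn.$$

Since $\bar\mu$ varies by a bounded factor over distances $\lesssim\ell$, the points within vertical distance $\lesssim\ell$ of a steep zero form a negligible set.

Choose a set $\Theta\subset[-2\eta^{-2},2\eta^{-2}]$ of $O(\eta^{-18})$ numbers, with gaps at most $\eta^{16}$, that extends beyond $[-\eta^{-2},\eta^{-2}]$ on both sides. We also require that no factor of $W$ divides $\partial_iW+v\,\partial_tW$ for any $i$ and any $v\in\Theta$. This is possible because no factor of $W$ divides $\partial_tW$, so each factor excludes at most one $v$ for each $i$. The product of resultants

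$$E(z)=\operatorname{Res}_t(W,\partial_tW)\prod_{i}\prod_{v\in\Theta}\operatorname{Res}_t(W,\partial_iW+v\,\partial_tW)$$

is then a nonzero polynomial of degree $\lesssim\eta^{-18}$.

Along a segment on which $E\ne0$, the leading coefficient and the discriminant of $W$ do not vanish, so every real zero $\theta$ continues smoothly. No $\partial_i\theta$ takes a value in $\Theta$ along the segment. If $\theta$ is not steep at one end, each $\partial_i\theta$ therefore stays within a single gap of $\Theta$.

Tile $z$-space by a uniformly shifted grid of cubes $Q$ of side $r$, and pick a uniform point $z_Q$ in each cube. For fixed $z$, the displacement from $z$ to the marked point of its cube has length at most $r\sqrt n$, and its law does not depend on $z$. For a fixed displacement, the points $z$ whose segment meets $\{E=0\}$ occupy length $\lesssim r\eta^{-18}=\eta^2$ on almost every parallel line. As $\bar\mu_0$ is $n$-spread, we can fix the grid and the marked points so that the segment $[z,z_Q]$ avoids $\{E=0\}$ for all $z$ outside a set of $\bar\mu_0$-measure $\lesssim\eta^2$. By (10), the corresponding part of $\Omega_1$ is negligible.

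Let $\mathcal A_Q$ consist of the affine functions

$$\lambda(z)=\theta(z_Q)+\nabla\theta(z_Q)\cdot(z-z_Q),$$

one for each simple real zero above $z_Q$ whose partial derivatives are at most $2\eta^{-2}$ in absolute value. There are at most $N$ of them. Integrating $\nabla\theta$ along $[z,z_Q]$ and using $\eta^{16}r=\ell$, we conclude that all $(z,t)\in\Omega_1$ outside a negligible set satisfy

$$|t-\lambda(z)|\lesssim\ell\quad\text{for some }\lambda\in\mathcal A_Q,\text{ where }z\in Q. \tag{11}$$

*Step 3: The flux through a slab.* Fix $Q$ and $\lambda\in\mathcal A_Q$, and put $u=t-\lambda(z)$. Regard $G$ and $\omega$ as polynomials in $(z,u)$. Norms and the symbol $\nabla$ still refer to the Euclidean metric of $\mathbb R^n$, while $\partial_{z_i}$ is taken at fixed $u$. In particular $|\nabla u|\lesssim\eta^{-2}$. By the Gram determinant formula,

$$|\omega|=\sqrt G,\qquad|du\wedge\omega|=\sqrt G\,|P\nabla u|.$$

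Define the nonzero polynomials

$$S_\pm(z)=\frac1s\int_0^sG(z,\pm v)\,dv,$$

and put $\varrho=\rho_{S_+S_-}$. Suppose that $\varrho(z)\ge\eta^2r$. By Lemma 1(a), $S_\pm\le2S_\pm(z)$ on a cube about $z$ of side $\gtrsim\eta^2r$. By (8), $G\lesssim S_\pm(z)$ above that cube for $0\le\pm u\le s$. The Markov brothers' inequality in $z$ now gives, at $z$ and for $0\le\pm u\le s$,

$$G\lesssim S_\pm,\qquad|\partial_{z_i}G|+|\partial_{z_i}S_\pm|\lesssim\frac{S_\pm}{\eta^2r},\qquad|\partial_{z_i}\omega|\lesssim\frac{\sqrt{S_\pm}}{\eta^2r}. \tag{12}$$

Since $\omega$ is closed,

$$\partial_u(du\wedge\omega)=du\wedge\partial_u\omega=-\sum_idz_i\wedge\partial_{z_i}\omega.$$

Integrate from $u=0$, using (12) and $s/(\eta^2r)=\eta^7$. This yields the key estimate

$$\sqrt{G(z,u)}\;|P\nabla u|\lesssim\eta^{-2}\sqrt{G(z,0)}+\eta^7\sqrt{S_\pm(z)}. \tag{13}$$

*Step 4: The cutoff.* Put $\gamma(z)=G(z,0)(1/S_++1/S_-)$. Let $b=0$ outside $Q$, and on $Q$ let

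$$b(z)=\Big(1-\varphi\Big(\frac{\operatorname{dist}(z,\partial Q)}{\eta^2r}\Big)\Big)\Big(1-\varphi\Big(\frac{\varrho(z)}{\eta^2r}\Big)\Big)\,\varphi\Big(\frac{\gamma(z)}{\eta^6}\Big),$$

with $b=0$ wherever the second factor vanishes. By (12), $b$ has Lipschitz constant $\lesssim1/(\eta^8r)=\eta/s$. Define

$$g_{Q,\lambda}(z,u)=\frac{b(z)}{sS_\pm(z)}\int_{|u|}^sG(z,\pm v)\,dv\qquad\text{for }0\le\pm u\le s,$$

and set it to zero when $|u|>s$ or $b(z)=0$. This function is locally Lipschitz, takes values in $[0,1]$, and equals $b(z)$ at $u=0$.

By (12), $|\partial_{z_i}g_{Q,\lambda}|\lesssim\eta/s$. Where $b>0$ we have $G(z,0)\le2\eta^6S_\pm$, so the right side of (13) is $\lesssim\eta\sqrt{S_\pm}$. Hence

$$|\partial_ug_{Q,\lambda}|\,|P\nabla u|\le\frac{G}{sS_\pm}|P\nabla u|\lesssim\frac\eta s\sqrt{\frac G{S_\pm}}\lesssim\frac\eta s.$$

Thus $|P\nabla g_{Q,\lambda}|\lesssim\eta/s$ on a slab of vertical thickness $2s$, and it vanishes elsewhere.

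Let $g_1$ be the maximum of all the $g_{Q,\lambda}$. Almost every vertical line meets at most $N$ slabs, and $\bar\mu\le n\bar\mu_0$. This proves the first bound in (9).

*Step 5: Covering the bad set.* By Lemma 1(c), the points $z\in Q$ at which one of the first two factors of $b$ is less than 1, for some $\lambda\in\mathcal A_Q$, form a fraction $\lesssim\eta^2$ of $Q$. The density $\bar\mu_0$ varies by a bounded factor on $Q$. By (10), the part of $\Omega_1$ above all such points is negligible.

Take any other point of $\Omega_1$ that satisfies (11), and use the corresponding $\lambda$. Then $|u|\lesssim\ell$, and $G(z,\cdot)$ has a complex zero at distance $\lesssim\ell$ from $u=0$. By (7) and (8) on $[0,s]$ and $[-s,0]$,

$$G(z,0)\lesssim(\ell/s)S_\pm=\eta^7S_\pm.$$

As $\eta$ is small, $\gamma(z)\le\eta^6$ and so $b(z)=1$. By (12), $1-g_1\lesssim|u|/s\lesssim\eta^7$ at this point. Since $\bar\mu(\Omega)\lesssim h$ and all other points of $\Omega$ lie in a negligible set, the second bound in (9) follows. □

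### A.3 Proof of Theorem 2

Let $g$ be given by Theorem 1 with $\Lambda h$ in place of $h$, so that Lemma 3 applies wherever $g<1$. Put

$$\beta(y)=\int(g+|P\nabla g|)\,d\pi_y+\pi_y(|q|>R/h)+h^{1/4}.$$

Then $\mathbb E\beta(Y)\lesssim h^{1/37}$. For almost every $y$, the function $g$ is differentiable $\sigma$-almost everywhere on $\mathcal M_y$. Fix such a regular value $y$. We prove (6) with $\varepsilon_h=(nD)^A\beta$ for an absolute constant $A$.

*Step 1: A bounded density.* At each point of $\mathcal M$, the absolute Jacobians of the projections onto the coordinate $d$-planes sum to at least 1. By Bézout's theorem, each fibre of such a projection contains at most $D^m$ regular points. The area formula gives

$$\sigma(\mathcal M\cap\{|q|\le R/h\})\le v_0:=2^nD^m(2R/h)^d.$$

So the set $E=\{d\pi/d\sigma\ge h/v_0\}$ satisfies $\pi(E^c)\le2\beta$.

Write $K=\alpha T_h+(1-\alpha)K'$, where $K'$ preserves $\pi$. Call a step a *success* if it uses $T_h$, is accepted, and lands in $E$. By Lemma 3, the acceptance probability of $T_h$ is at least some $\lambda_0\gtrsim1$ wherever $g<1$. By reversibility, the stationary probability of an accepted move into $E^c$ is at most $\pi(E^c)$. So outside a set $F$ with $\pi(F)\lesssim\beta$, a success has probability at least $\alpha\lambda_0/2$.

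Run the stationary chain for $j=\lceil1/(\alpha h)\rceil$ steps. With probability at least $1-2\pi(F)$, at least half of these steps start outside $F$. The probability of no success is therefore at most

$$2\pi(F)+(1-\alpha\lambda_0/2)^{j/2}\lesssim\beta.$$

A success lands with $\pi$-density at most $h^{-d-1}v_0$, and a kernel that preserves $\pi$ preserves such a bound. Consider the law at time $j$ of the chain started at $x$, restricted to paths with a success. Summing over the time of the first success shows that it has a $\pi$-density

$$f_0^x\le\Gamma:=jh^{-d-1}v_0,$$

which we choose jointly measurable.

Let $K^*=\alpha T_h+(1-\alpha)K'^*$ be the time reversal of $K$, and put $f_i^x=(K^*)^if_0^x$. Then $f_i^x\pi\le K^{j+i}(x,\cdot)$. The mass $M(x)=\int f_i^x\,d\pi$ does not depend on $i$, and

$$\int(1-M)\,d\pi\lesssim\beta,\qquad\int f_i^x(q)\,\pi(dx)\le1\ \text{ for almost every }q. \tag{14}$$

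The second bound holds because $K$ preserves $\pi$.

*Step 2: Entropy.* Below, double integrals are over $(x,q)$ with respect to $\pi\otimes\pi$. Define

$$\Phi_i=\iint(1+f_i^x)\log(1+f_i^x),\qquad\Delta_i^x(q)=\int|f_i^x(q')-f_{i+1}^x(q)|\,K^*(q,dq').$$

Then $\Phi_i\ge0$, and $\Phi_0\le2\log(1+\Gamma)\lesssim\log(R/(\alpha h))$.

For a probability measure $\nu$ and a bounded $v\ge1$, Pinsker's inequality reads

$$\Big(\int|v-\nu v|\,d\nu\Big)^2\le2\,\nu v\,\big(\nu(v\log v)-\nu v\log\nu v\big).$$

Take $\nu=K^*(q,\cdot)$ and $v=1+f_i^x$, and integrate using the Cauchy–Schwarz inequality. This gives $(\iint\Delta_i^x)^2\le4(\Phi_i-\Phi_{i+1})$. Let $k_0=\lceil\alpha^{-2}h^{-3}\log(R/\alpha)\rceil$. Summing over $i<k_0$, we find an index $i<k_0$ such that

$$\frac1{\alpha h}\iint\Delta_i^x\lesssim\sqrt{h\,(1+\log(1/h))}\lesssim\beta. \tag{15}$$

Fix this $i$ and write $f=f_i^x$, $f_+=f_{i+1}^x$ and $\Delta=\Delta_i^x$.

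*Step 3: Smoothing.* With $a=h\sqrt d$ and $w(q,q')=(a-\operatorname{dist}_{\mathcal M}(q,q'))_+$, set

$$\tilde f(q)=\frac{\int w(q,q')f(q')\,\sigma(dq')}{\int w(q,q')\,\sigma(dq')},\qquad f^*=(1-g)\tilde f.$$

Both functions are bounded and locally Lipschitz on $\mathcal M$. Since $w$ is 1-Lipschitz in $q$,

$$|\nabla\tilde f|(q)\le\frac{\int_{\mathcal B(q)}|f-\tilde f(q)|\,d\sigma}{\int w(q,q')\,\sigma(dq')}.$$

Where $g(q)<1$, Lemma 3 bounds the denominator below and gives $\nu_q\lesssim K^*(q,\cdot)/\alpha$. At those points, therefore,

$$|\tilde f-f_+|\lesssim\Delta/\alpha,\qquad|\nabla\tilde f|\lesssim\Delta/(\alpha h).$$

Consequently, almost everywhere on $\mathcal M$,

$$|f^*-f_+|\lesssim gf_++\Delta/\alpha,\qquad|\nabla f^*|\lesssim|P\nabla g|\,\tilde f+\Delta/(\alpha h).$$

By (14), the averages of $f_+$ and $\tilde f$ over $x$ are at most 1. Together with (15), this shows that

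$$\iint|f^*-f_+|+\iint|\nabla f^*|\lesssim\beta. \tag{16}$$

*Step 4: Comparison with $H$.* Apply (3) to $f^*$ for each $x$. Since $H$ preserves $\pi$, (16) gives

$$\iint|f_+-Hf_+|\le2\iint|f^*-f_+|+\tau\iint|\nabla f^*|\lesssim(1+\tau)\beta.$$

Modify $f_+$ on a null set of points $q$ so that the second bound in (14) holds everywhere. Then, for every $q$,

$$\int|Hf_+(q)-M(x)|\,\pi(dx)\le\int\Big(\int f_+(q')\,\pi(dx)\Big)\,|H(q,\cdot)-\pi|(dq')\le2\|H(q,\cdot)-\pi\|_{TV}.$$

The measure $K^{j+i+1}(x,\cdot)$ is $f_+\pi$ plus a nonnegative measure of mass $1-M(x)$. Hence

$$\operatorname{err}(K^{j+i+1})\le\frac12\iint|f_+-M|+\int(1-M)\,d\pi\le\operatorname{err}(H)+(1+\tau)(nD)^A\beta.$$

Finally, $j+i+1\le j+k_0\le2\alpha^{-2}h^{-3}\log(R/\alpha)$, and $\operatorname{err}(K^k)$ is nonincreasing in $k$. This proves (6). □
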